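# The Price of Delay under Partial Feedback: Additive for Symmetric Losses, Multiplicative in General

Claude

*Autonomous unpublished manuscript*

## Abstract

In the adversarial bandit problems for which delayed feedback is well understood, the regret splits into two terms: the cost of bandit feedback without delay, and the cost of delay with full information. This paper asks whether that split is a general law. We show that it is not, and we prove a form of it for all games with sign-symmetric losses, under arbitrary feedback.

Quantitatively, we construct a bandit problem with five loss values and a size parameter $J$. Its minimax regret over $T$ rounds with delay $d$ is $\widetilde\Theta(\sqrt{J(d+1)T})$ whenever $J(d+1)\le T$, while full information gives $\widetilde O(\sqrt{(d+1)T})$. Delay therefore multiplies the cost of bandit feedback. In contrast, every symmetric game with $N$ actions has minimax regret at most $3\mathfrak U+2\mathfrak F+2(\sigma_{\max}+1)\ln N$. Here $\mathfrak U$ is the decision-estimation bound for immediate feedback, $\mathfrak F$ is the exact full-information minimax regret for the same losses and delays, and $\sigma_{\max}$ is the largest number of outstanding observations. The last term cannot be removed.

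## 1 Introduction

In adversarial partial monitoring, a learner repeatedly chooses an action, suffers a loss determined by a hidden outcome, and receives a signal about that outcome. Full information and bandit feedback are two special cases.

Suppose each signal arrives $d$ rounds late. Running $d+1$ copies of an algorithm in rotation turns regret $C\sqrt T$ into $C\sqrt{(d+1)T}$. This is optimal with full information (Weinberger and Ordentlich, 2002). Joulani et al. (2013) extended the reduction to partial monitoring and described the adversarial price of delay as multiplicative. They had matching lower bounds only for full information.

Later results pointed the other way. For $K$-armed bandits the minimax regret is of order $\sqrt{KT}+\sqrt{dT\ln K}$ (Cesa-Bianchi et al., 2016; Zimmert and Seldin, 2020), and similar bounds followed for many structured problems. Write $\mathfrak R(d)$ for the minimax regret of a game with delay $d$, and $\mathfrak F(d)$ for its full-information counterpart. Since $\mathfrak R(d)\ge\max\{\mathfrak R(0),\mathfrak F(d)\}$, these results suggest the following question:

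$$
\text{Is }\ \mathfrak R(d)=\widetilde O\big(\mathfrak R(0)+\mathfrak F(d)\big)\ \text{ in every game?}\tag{1}
$$

Throughout, $\widetilde O$ hides only powers of $\ln T$. It does not hide $\ln N$, which plays the role of the dimension in structured problems. Our contributions are as follows.

1. **Posterior drift (Section 3).** For any game and any family of delay sequences, we split the Bayesian regret into a non-delayed term and the drift of a posterior between prediction and observation.

2. **Symmetric losses (Section 4.1).** If the loss vectors are closed under $\ell\mapsto1-\ell$, the drift is paid for by twice the full-information minimax regret, a non-delayed term, and $2(\sigma_{\max}+1)\ln N$ (Theorem 4.1). Nothing is assumed about the signals. The last term is necessary up to a factor $O(\ln T)$ (Proposition 4.3).

3. **General losses (Section 4.2).** The answer to (1) is no, even for bandit feedback (Theorem 4.4). In our game the multiplicative reduction is optimal up to $O(\sqrt{\ln T})$, although full information makes the game polynomially easier.

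**Related work.** Our method starts from Ryabchenko, Attias and Roy (2026), who study online and bandit convex optimization. They put predictions and observations on one timeline and split regret into a non-delayed term and a drift. They charge each update to the observations outstanding at that moment, and they separate the true gradients' share of the drift from the estimator's. We carry this plan from convex iterates to posteriors in an arbitrary game. Processing feedback in arrival order goes back to Joulani et al. (2016).

The closest positive result is by van der Hoeven et al. (2023). They separate the costs of delay and bandit feedback for regularizers with stable Hessians, covering semi-bandits, linear bandits and MDPs with known transitions. Other additive bounds include Ito et al. (2020) for linear bandits, Liu et al. (2026) for Lipschitz bandits, and Kulkarni et al. (2026) for MDPs. These analyses use problem-specific estimators and regularizers. To our knowledge, no general bound in terms of the exact value $\mathfrak F$ was known, nor any adversarial counterexample to (1).

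We also use the information-theoretic method of Russo and Van Roy (2016), in the minimax form with general potentials developed by Lattimore and Szepesvári (2019). The complexity measure is that of Foster et al. (2022). Lemma 3.3 is a form of the duality found there and in Lattimore and György (2021).

| Game | Immediate feedback | Delayed full information | Delayed partial feedback |
|---|---|---|---|
| $K$-armed bandits (prior work) | $\Theta(\sqrt{KT})$ | $\Theta(\sqrt{(d+1)T\ln K})$ | order of their sum |
| Any symmetric game (Theorem 4.1) | $\le\mathfrak U$ | $\mathfrak F$ | $O(\mathfrak U+\mathfrak F+(\sigma_{\max}+1)\ln N)$ |
| Tree bandit (Theorem 4.4) | $\widetilde\Theta(\sqrt{JT})$ | $\widetilde O(\sqrt{(d+1)T})$ | $\widetilde\Theta(\sqrt{J(d+1)T})$ |

## 2 Problem Setting

A game consists of an action set $\mathcal A$ of size $N$, a finite outcome set $\mathcal Z$, a loss $\ell:\mathcal A\times\mathcal Z\to[0,1]$, and signal distributions $\Phi(a,z)$ on a finite alphabet. In a *bandit game*, the signal is $\ell(a,z)$. Let $\mathcal D$ be a nonempty family of delay sequences with $d_t\in\{0,\dots,T-t\}$. The learner knows the game, $T$ and $\mathcal D$. A singleton family models known delays, and a larger family models unknown delays.

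> **Partial Monitoring with Delays**
>
> *Before play:* the adversary fixes $z_1,\dots,z_T\in\mathcal Z$ and $(d_t)\in\mathcal D$.
>
> In round $t=1,\dots,T$:
> 1. The learner chooses $a_t$ and suffers $\ell(a_t,z_t)$. A signal $o_t\sim\Phi(a_t,z_t)$ is drawn.
> 2. The learner receives $(u,o_u)$ for each $u$ with $u+d_u=t$.

The regret is $\mathbb E\sum_t\ell(a_t,z_t)-\min_a\sum_t\ell(a,z_t)$, and $\mathfrak R(\mathcal D)$ is its minimax value. We write $\mathfrak F(\mathcal D)$ for the minimax value when $o_t=z_t$. The notation $\mathfrak R(d),\mathfrak F(d)$ refers to the single sequence $d_t=\min\{d,T-t\}$. The backlog is $\sigma_t=|\{u<t:u+d_u\ge t\}|$, and $\sigma_{\max}$ is its maximum over $t$ and $\mathcal D$.

A learner can simulate weaker or later feedback, so $\mathfrak R(\mathcal D)\ge\max\{\mathfrak R(0),\mathfrak F(\mathcal D)\}$.

**Definition 2.1 (Symmetric game).** A game is *symmetric* if every outcome $z$ has a mirror $z^-\in\mathcal Z$ with $\ell(\cdot,z^-)=1-\ell(\cdot,z)$. The signals of $z$ and $z^-$ need not be related.

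Examples include feedback graphs with binary losses, semi-bandits with binary losses and actions of a fixed size, and linear bandits with a centrally symmetric loss set.

**Notation.** For $\mu\in\Delta(\mathcal Z)$, let $\ell_\mu=\mathbb E_{z\sim\mu}\ell(\cdot,z)$, and let $\Phi_\mu(a)$ be the law of the signal of $a$. Let $\mathsf h^2(P,Q)=\sum_o(\sqrt{P(o)}-\sqrt{Q(o)})^2$. For $p\in\Delta(\mathcal A)$ and a comparator $x\in\mathcal A$, put

$$
r_{p,\mu}(x)=\langle p,\ell_\mu\rangle-\ell_\mu(x),\qquad H_p(\mu,\nu)=\sum_a p(a)\,\mathsf h^2\big(\Phi_\mu(a),\Phi_\nu(a)\big).
$$

**Non-delayed complexity.** For $\gamma>0$, define the *optimistic regret*

$$
\phi_{p,\nu}(x)=\max_{\mu\in\Delta(\mathcal Z)}\big\{r_{p,\mu}(x)-\gamma H_p(\mu,\nu)\big\}.
$$

It satisfies $-1\le r_{p,\nu}\le\phi_{p,\nu}\le1$. The convexified decision-estimation coefficient and the associated regret bound are

$$
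\mathsf{dec}_\gamma=\max_\nu\min_p\max_x\phi_{p,\nu}(x),\qquad \mathfrak U=\inf_{\gamma>0}\{T\,\mathsf{dec}_\gamma+\gamma\ln N\}.
$$

## 3 Posterior Drift on the Event Timeline

Both players have finitely many pure strategies. By the minimax theorem, it suffices to bound the Bayesian regret under an arbitrary known prior on $\mathcal Z^T\times\mathcal D$. Fix such a prior, and let $a^*$ be the best action in hindsight, with ties broken by a fixed rule.

### 3.1 Information and Backlog

List the $T$ predictions and $T$ observations chronologically, ordering simultaneous observations by their round of origin.

**Definition 3.1 (Record).** Each event is recorded in two steps. The first gives its label, "prediction $t$" or "observation $t$". The second gives $(a_t,o_t)$ for an observation and nothing for a prediction. Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_{4T}$ be the resulting filtration. Let $\alpha_t<\beta_t$ be the steps at which the labels of prediction $t$ and observation $t$ are recorded.

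Both $\alpha_t$ and $\beta_t$ are stopping times, and the learner knows $\mathcal F_{\alpha_t}$ when choosing $a_t$. An action enters the record only when its signal does. Define

$$
q_i=\mathbb P(a^*=\cdot\mid\mathcal F_i),\qquad K_i=\mathrm{KL}(q_i\,\|\,q_{i-1}).
$$

**Lemma 3.2.** Under any policy,

$$
\mathbb E\sum_iK_i\le\ln N\qquad\text{and}\qquad\mathbb E\sum_t\mathrm{KL}(q_{\beta_t}\|q_{\alpha_t})\le(\sigma_{\max}+1)\ln N.
$$

*Proof.* Let $X_i=\ln\big(q_i(a^*)/q_{i-1}(a^*)\big)$, so that $\mathbb E[X_i\mid\mathcal F_i]=K_i$. The sum of the $X_i$ is at most $-\ln q_0(a^*)$, whose expectation is at most $\ln N$. Since the event $\{\alpha_t<i\le\beta_t\}$ lies in $\mathcal F_{i-1}$,

$$
\mathbb E\,\mathrm{KL}(q_{\beta_t}\|q_{\alpha_t})=\mathbb E\sum_i\mathbb I(\alpha_t<i\le\beta_t)X_i=\mathbb E\sum_i\mathbb I(\alpha_t<i\le\beta_t)K_i.
$$

Fix $i$ and take the last round $t$ with $\alpha_t<i\le\beta_t$. Every other such round is outstanding at prediction $t$. Hence each $K_i\ge0$ is counted at most $\sigma_{\max}+1$ times. ∎

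### 3.2 A Policy and Its Regret Decomposition

The conditional law of $z_t$ can change completely while its signal is pending. We therefore need an action distribution that works for every such law.

**Lemma 3.3.** $\mathsf{dec}_\gamma=\max_{q\in\Delta(\mathcal A)}\min_p\max_\nu\langle q,\phi_{p,\nu}\rangle$. In particular, each $q$ admits a distribution $p[q]$ with $\langle q,\phi_{p[q],\nu}\rangle\le\mathsf{dec}_\gamma$ for all $\nu$.

*Proof.* The function $\phi_{p,\nu}(x)$ is continuous. It is convex in $p$, being a maximum of affine functions. It is concave in $\nu$, being a partial maximum of a function jointly concave in $(\mu,\nu)$. Write $\max_x$ as $\max_q$. The minimax theorem lets us exchange $\min_p$ with $\max_q$ for fixed $\nu$, and then $\max_\nu$ with $\min_p$ for fixed $q$. ∎

> **Algorithm 1.** In round $t$, compute $q_{\alpha_t}$ and draw $a_t$ from $p_t=p[q_{\alpha_t}]$ using fresh randomness.

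This is well defined, because $q_{\alpha_t}$ depends only on the policy in earlier rounds. Let $\nu_t$ be the law of $z_t$ given $\mathcal F_{\beta_t}$, and put $\phi_t=\phi_{p_t,\nu_t}$.

**Lemma 3.4 (Regret decomposition).** In every game, the Bayesian regret of Algorithm 1 is at most

$$
\underbrace{T\,\mathsf{dec}_\gamma+\gamma\ln N}_{\text{non-delayed term}}+\underbrace{\mathbb E\sum_t\langle q_{\beta_t}-q_{\alpha_t},\phi_t\rangle}_{\text{posterior drift}}.
$$

*Proof.* Generate $(a_t,o_t)$ from $(p_t,z_t)$ using an independent seed for each round. Once the adversary's draw is fixed, $\beta_t$ is fixed. By induction along the timeline, the record up to $\beta_t$ then depends only on the seeds of rounds observed before round $t$ is observed. Thus, given $\mathcal F_{\beta_t}$, the action $a_t$ has law $p_t$ and is independent of $(z_t,a^*)$, and $o_t\sim\Phi(a_t,z_t)$.

Let $\mu_t^x$ be the law of $z_t$ given $\mathcal F_{\beta_t}$ and $a^*=x$. The conditional regret of round $t$ is

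$$
\sum_xq_{\beta_t}(x)\,r_{p_t,\mu_t^x}(x)\le\langle q_{\beta_t},\phi_t\rangle+\gamma\sum_xq_{\beta_t}(x)H_{p_t}(\mu_t^x,\nu_t).
$$

Since $\mathsf h^2\le\mathrm{KL}$, the last sum is at most the conditional mutual information between $a^*$ and $(a_t,o_t)$. That information equals $\mathbb E[K_{\beta_t+1}\mid\mathcal F_{\beta_t}]$. Now sum over $t$, using Lemma 3.2, the distinctness of the $\beta_t$, and $\langle q_{\alpha_t},\phi_t\rangle\le\mathsf{dec}_\gamma$. ∎

Without delay the drift vanishes, which recovers $\mathfrak R(0)\le\mathfrak U$.

## 4 Main Results

The drift is measured against the optimistic regret, which can exceed the true regret. Define the *excess* $e_t=\phi_t-r_{p_t,\nu_t}\in[0,2]^{\mathcal A}$. Then

$$
\langle q_{\beta_t}-q_{\alpha_t},\phi_t\rangle=\langle q_{\alpha_t}-q_{\beta_t},\ell_{\nu_t}\rangle+\langle q_{\beta_t}-q_{\alpha_t},e_t\rangle.\tag{2}
$$

The first term involves only mixtures of true loss vectors. The second has no full-information counterpart.

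### 4.1 Additive Price for Symmetric Losses

Under symmetry, a full-information adversary can reproduce half of the first term in (2). Symmetry also forces the excess to be small on average, because $p_t$ must do well against both an outcome and its mirror.

**Theorem 4.1.** For every symmetric game, every family $\mathcal D$ and every $\gamma>0$,

$$
\mathfrak R(\mathcal D)\le2\,\mathfrak F(\mathcal D)+3T\,\mathsf{dec}_\gamma+(\gamma+2\sigma_{\max}+2)\ln N.
$$

Consequently,

$$
\max\{\mathfrak R(0),\mathfrak F(\mathcal D)\}\le\mathfrak R(\mathcal D)\le3\,\mathfrak U+2\,\mathfrak F(\mathcal D)+2(\sigma_{\max}+1)\ln N.
$$

Any full-information guarantee therefore transfers to partial feedback, whether it exploits the geometry of the losses or the pattern of the delays. When $\mathfrak U=O(\mathfrak R(0))$ and the last term is dominated, the theorem determines the minimax regret up to a constant.

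**Corollary 4.2 (Linear bandits in any geometry).** Let $\mathcal A,\mathcal Z\subset\mathbb R^k$ be finite, with $\mathcal Z=-\mathcal Z$ and $|\langle a,z\rangle|\le1$. The bandit game with $\ell(a,z)=(1+\langle a,z\rangle)/2$ satisfies

$$
\mathfrak R(\mathcal D)\le\sqrt{3kT\ln N}+2\,\mathfrak F(\mathcal D)+2(\sigma_{\max}+1)\ln N.
$$

The backlog term appears because locating one action among $N$ may take nearly $\ln N$ successive observations.

**Proposition 4.3.** For every $J\ge2$ there is a symmetric game that, with $T=J^2$ and $d=J-1$, satisfies

$$
\mathfrak U=\widetilde O(T^{5/6}),\qquad\mathfrak F(d)=O(T^{3/4}),\qquad\mathfrak R(d)\ge\frac T4=\frac{(d+1)\ln N}{4\ln(2T)}.
$$

The three proofs are in Appendix B.

### 4.2 Multiplicative Price for a Bandit Game

Fix $2\le J\le T$ and let $B=160T^2$. A *node* is a word $v$ over $[B]$ of length $|v|\le J$. We write $v\preceq w$ if $v$ is a prefix of $w$. The sign of a letter $c$ is $\operatorname{sg}(c)=(-1)^c$.

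In the **tree game**:

- An action $(v,s,\kappa)$ consists of a node, a sign $s\in\{\pm1\}$ and a threshold $\kappa\in\{0,\dots,B\}$.
- An outcome $(\theta,j,\xi)$ consists of a word $\theta\in[B]^J$, a level $j\in\{0,\dots,J\}$ and a sign $\xi\in\{\pm1\}$.

The learner observes only its own gain $g=1-\ell$, given by

$$
g=\begin{cases}
0,&v\not\preceq\theta,\\
0.7+0.1\,\mathbb I(\theta_{|v|+1}\le\kappa),&v\preceq\theta,\ |v|<j,\\
0.9+0.1\,\mathbb I(s=\xi),&v\preceq\theta,\ |v|=j,\\
0.9+0.1\,\mathbb I(\operatorname{sg}(\theta_{j+1})=\xi),&v\preceq\theta,\ |v|>j.
\end{cases}
$$

Note that $\ln N=O(J\ln T)$.

At level $j$, a bandit learner can locate the first $j$ letters of $\theta$ by comparisons. It cannot see the next letter, so it must guess $\xi$. An action at $\theta$ can collect the better sign at all $J$ levels. The learner thus faces $J$ separate guessing games, each slowed by the delay. A full-information learner simply reads $\theta$.

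**Theorem 4.4.** There is a universal constant $C$ such that, for every $d\ge0$ with $J(d+1)\le T$, the tree game satisfies

(a) $\mathfrak F(d)\le C\sqrt{(d+1)T\ln J}$;

(b) $\mathfrak R(d)\ge\frac1{80}\sqrt{J(d+1)T}$;

(c) $\mathfrak R(d)\le C\sqrt{J(d+1)T\ln T}$;

(d) $\mathsf{dec}_\gamma\le CJ/\gamma$ for all $\gamma>0$.

**Corollary 4.5.** The answer to (1) is negative for bandit games. Moreover, Theorem 4.1 fails by a polynomial factor without symmetry.

*Proof.* Take $J=d+1=T^{1/2}$. Then $\mathfrak R(0)$ and $\mathfrak F(d)$ are $\widetilde O(T^{3/4})$, while $\mathfrak R(d)\ge T/80$.

Next take $J=T^{1/5}$ and $d+1=T^{2/5}$. Then $\mathfrak U+\mathfrak F(d)+(d+1)\ln N=\widetilde O(T^{7/10})$, while $\mathfrak R(d)\ge T^{4/5}/80$. ∎

Theorem 4.4 is proved in Appendix C.

## 5 Discussion and Future Work

The additive price of delay is not a general feature of adversarial bandits. In the tree game, bandit feedback raises the regret by a factor of about $\sqrt J$ at every delay up to $T/J$, and no reduction can do substantially better than rotating independent copies. Symmetry of the losses is enough to restore the full-information price, up to a backlog term.

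The results have three limitations. Our upper bounds use the minimax theorem and do not give efficient algorithms. The non-delayed term in Theorem 4.1 is $\mathfrak U$, which can exceed $\mathfrak R(0)$. Finally, symmetry is only a sufficient condition and does not cover general convex losses. An exact description of the games satisfying (1) remains open.

## Appendix A: General Facts

**Fact A.1.** The divergence $\mathsf h^2$ is jointly convex, obeys data processing, and is at most $\mathrm{KL}$. If $f$ takes values in $[0,1]$, then $|\mathbb E_Pf-\mathbb E_Qf|\le\mathsf h(P,Q)$. For every $f$, we have $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Q\exp(f)$.

**Fact A.2 (Rotation).** Suppose regret $C\sqrt n$ is achievable without delay at every horizon $n\le T$. Then regret $C\sqrt{(d+1)T}$ is achievable with delay $d$.

*Proof.* Run one copy on each residue class modulo $d+1$, add the regrets, and apply Cauchy–Schwarz. ∎

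**Fact A.3 (Kwon and Perchet, 2016).** Suppose every gain vector has entries in $[0,1]$, at most $m$ of them nonzero, where $m\ge3$. With full information and no delay, regret $O(\sqrt{n\ln m})$ is achievable over $n$ rounds, whatever the number of actions.

**Fact A.4 (Khintchine).** Independent uniform signs satisfy $\mathbb E|\xi_1+\dots+\xi_n|\ge\sqrt{n/2}$.

## Appendix B: Symmetric Games: Proofs

### B.1 Proof of Theorem 4.1

We bound the two terms of (2) separately. Write $\nu^-$ for the image of $\nu$ under $z\mapsto z^-$.

**Lemma B.1.** $\mathbb E\sum_t\langle q_{\alpha_t}-q_{\beta_t},\ell_{\nu_t}\rangle\le2\,\mathfrak F(\mathcal D)$.

*Proof.* Let $\lambda_t$ be the law of $z_t$ given $\mathcal F_{\alpha_t}$, so that $\mathbb E[\nu_t\mid\mathcal F_{\alpha_t}]=\lambda_t$. Then

$$
\mathbb E\langle q_{\alpha_t},\ell_{\nu_t}\rangle=\mathbb E\langle q_{\alpha_t},\ell_{\lambda_t}\rangle=\mathbb E\,\ell_{\lambda_t}(a^*),\qquad\mathbb E\langle q_{\beta_t},\ell_{\nu_t}\rangle=\mathbb E\,\ell_{\nu_t}(a^*).
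$$

So the quantity to be bounded is $W=\mathbb E\sum_t(\ell_{\lambda_t}-\ell_{\nu_t})(a^*)$.

We build a randomized oblivious adversary for the full-information game. It first simulates an entire run of Algorithm 1 against the prior and keeps the simulated delays. With a fresh seed for each $t$, it then draws

$$
z_t'\sim\tfrac12\nu_t+\tfrac12\lambda_t^-.
$$

Given the simulation, the mean loss vector of round $t$ is $y_t=\frac12+\frac12(\ell_{\nu_t}-\ell_{\lambda_t})$. Every coordinate of $\mathbb E[y_t\mid\mathcal F_{\alpha_t}]$ equals $\frac12$.

Consider any full-information learner. In round $t$ it has seen the timeline so far and the outcomes $z_u'$ with $\beta_u<\alpha_t$. These are determined by $\mathcal F_{\alpha_t}$ and the fresh seeds of rounds before $t$. Its action is therefore conditionally independent of $z'_t$ given $\mathcal F_{\alpha_t}$, and its expected total loss is $T/2$.

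The expected loss of the best action is at most $\mathbb E\sum_ty_t(a^*)=T/2-W/2$. Hence $\mathfrak F(\mathcal D)\ge W/2$. ∎

**Lemma B.2.** $\mathbb E\sum_t\langle q_{\beta_t}-q_{\alpha_t},e_t\rangle\le2T\,\mathsf{dec}_\gamma+2(\sigma_{\max}+1)\ln N$.

*Proof.* Abbreviate $q=q_{\alpha_t}$ and $q'=q_{\beta_t}$. By symmetry, $-r_{p_t,\nu_t}=r_{p_t,\nu_t^-}\le\phi_{p_t,\nu_t^-}$. Lemma 3.3 applies to both $\nu_t$ and $\nu_t^-$, so

$$
\langle q,e_t\rangle\le\langle q,\phi_{p_t,\nu_t}\rangle+\langle q,\phi_{p_t,\nu_t^-}\rangle\le2\,\mathsf{dec}_\gamma.
$$

Apply the last inequality of Fact A.1 to $f=e_t/2$, and use $\exp(u)\le1+2u$ on $[0,1]$. This gives

$$
\tfrac12\langle q',e_t\rangle\le\mathrm{KL}(q'\|q)+\langle q,e_t\rangle.
$$

Hence $\langle q'-q,e_t\rangle\le2\,\mathrm{KL}(q'\|q)+2\,\mathsf{dec}_\gamma$. Sum over $t$ and apply Lemma 3.2. ∎

Lemma 3.4, identity (2) and Lemmas B.1–B.2 give the stated bound for every prior. The minimax theorem completes the proof of Theorem 4.1. ∎

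### B.2 Proof of Corollary 4.2

We use Lemma 3.3 with $p=q$. Let $m$ and $\Sigma$ be the mean and covariance of $q$. Given $\mu$ and $\nu$, put $w=\frac12(\mathbb E_\mu z-\mathbb E_\nu z)$. The loss is observed, so Fact A.1 gives

$$
w^\top\Sigma w\le\sum_aq(a)\langle a,w\rangle^2\le H_q(\mu,\nu).
$$

For $x$ in the support of $q$, the vector $x-m$ lies in the range of $\Sigma$. Therefore

$$
r_{q,\mu}(x)-r_{q,\nu}(x)=\langle m-x,w\rangle\le\|x-m\|_{\Sigma^+}\sqrt{H_q(\mu,\nu)},
$$

and so $\phi_{q,\nu}(x)\le r_{q,\nu}(x)+\|x-m\|_{\Sigma^+}^2/(4\gamma)$. Averaging over $x\sim q$ yields $\mathsf{dec}_\gamma\le k/(4\gamma)$. Optimize $\gamma$ in Theorem 4.1. ∎

### B.3 Proof of Proposition 4.3

Let $\mathcal A=[2T]^J$, ordered lexicographically. An outcome is a pair $(y,\xi)\in\mathcal A\times\{\pm1\}$. The loss of $a$ is $\frac12-\frac\xi2\mathbb I(a=y)$. The signal reveals $\xi$ and whether $a<y$, $a=y$ or $a>y$. This game is symmetric.

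**Full information.** After subtracting $\frac12$, the loss vectors have Euclidean norm $\frac12$. Gradient descent on the simplex and Fact A.2 give $\mathfrak F(d)=O(\sqrt{JT})=O(T^{3/4})$.

**The coefficient.** Given $q$ and an integer $M$, let $p$ put mass $1/M$ on each $(i/M)$-quantile of $q$, for $i\in[M]$. Then $\|p-q\|_\infty\le1/M$, so $\langle q,r_{p,\nu}\rangle\le1/(2M)$.

Call a maximal interval outside the support of $p$ a *cell*. Each cell has $q$-mass at most $1/M$. Let $I(x)$ be the cell containing $x$, or the empty set if $p(x)>0$.

Put $\epsilon=\sqrt{MH_p(\mu,\nu)}$. At each support point of $p$, the signal laws under $\mu$ and $\nu$ are within $\epsilon$ in $\mathsf h$. Hence the mean loss of a support point changes by at most $\epsilon$ from $\nu$ to $\mu$. The probability that $y$ lies in a given cell changes by at most $2\epsilon$. For $x$ in a cell $I$, we also have $\ell_\nu(x)-\ell_\mu(x)\le\frac12\big(\mu(y\in I)+\nu(y\in I)\big)$. In all cases,

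$$
r_{p,\mu}(x)\le r_{p,\nu}(x)+\nu\big(y\in I(x)\big)+2\epsilon.
$$

Lemma 3.3 now gives $\mathsf{dec}_\gamma\le\frac3{2M}+\frac M\gamma$. Taking $M=\lceil T^{1/6}\rceil$ and $\gamma=T^{1/3}$ yields $\mathfrak U=O(T^{5/6}\ln T)$.

**Lower bound.** Draw $y$ uniformly and use $(y,+1)$ in every round. Split time into $J$ blocks of length $d+1=J$. In a modified game, let the signals from block $j$ compare only the first $j$ letters of $a$ and $y$.

The actions in block $j$ of the modified game are independent of the letter $y_j$. So, with probability at least $1-T/(2T)=\frac12$, no action in any block $j$ has $y_j$ as its $j$th letter. On that event the two games coincide and the regret is $T/2$. The regret is never negative, so its expectation is at least $T/4$. ∎

## Appendix C: The Tree Game: Proofs

Call an action *plain* if $\kappa=B$. Replacing an action by its plain version never lowers its gain, so the best action in hindsight can be taken plain.

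### C.1 Proof of Theorem 4.4(a)

Each outcome gives nonzero gain to exactly $2(J+1)$ plain actions. Apply Facts A.3 and A.2. ∎

### C.2 Proof of Theorem 4.4(b)

We hide one letter per stage, in the manner of lower bounds for parallel optimization (Nemirovski, 1994).

Let $n=\lfloor T/(J(d+1))\rfloor\ge1$ and $T'=Jn(d+1)$. Divide the first $T'$ rounds into stages $j=0,\dots,J-1$, each with $n$ blocks of length $d+1$. Draw independent uniform signs $\xi_{j,b}$. Given these, draw the letters independently, with $\theta_{j+1}$ uniform among the $B/2$ letters that have the sign of $\sum_b\xi_{j,b}$. Ties count as $+1$.

Block $b$ of stage $j$ uses the outcome $(\theta,j,\xi_{j,b})$. The last $T-T'$ rounds use $(\theta,J,+1)$.

**The comparator.** The action $(\theta,+1,B)$ has the maximal gain $1$ in the last $T-T'$ rounds, so we may ignore them. By Fact A.4, its expected gain in the first $T'$ rounds is

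$$
0.95T'+0.05(d+1)\sum_j\mathbb E\Big|\sum_b\xi_{j,b}\Big|\ge0.95T'+\frac{(d+1)J}{20}\sqrt{\frac n2}\ge0.95T'+\frac{\sqrt{J(d+1)T}}{40}.
$$

**The learner.** Consider a modified game in which, during stage $j$, every action with $|v|>j$ has gain $0$. All gains through stage $j$ then depend on $\theta$ only through $\theta_1,\dots,\theta_j$. These letters are independent of the signs of stage $j$.

No signal from a block arrives before that block ends. So each action is independent of the current block's sign, and its expected gain is at most $0.95$.

Let $E$ be the event that, in the modified game, some action in some stage $j$ has $|v|>j$ and has $\theta_{j+1}$ as its $(j+1)$st letter. Condition on all signs, on $\theta_1,\dots,\theta_j$ and on the learner's randomness. The actions of stage $j$ are then fixed, while $\theta_{j+1}$ is uniform on $B/2$ letters. Hence $\mathbb P(E)\le2T/B$.

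Outside $E$, the two games coincide during the first $T'$ rounds. The learner's true expected gain in those rounds is thus at most

$$
0.95T'+2T^2/B=0.95T'+\tfrac1{80}.
$$

Subtracting this from the comparator's gain proves (b). ∎

### C.3 An Optimistic Grouping of the Actions

The next lemma replaces exponentially many comparators by a few groups. Each group has an observable upper bound on its gain, and the learner can match these bounds on average.

**Lemma C.1.** Let $q$ be a distribution on plain actions. There are a distribution $p\in\Delta(\mathcal A)$, a partition of the plain actions into at most $2J+2$ singletons and at most five further groups, and functions $\hat g_G:\mathcal Z\to[0,1]$ indexed by the parts $G$, such that:

(i) $\hat g_G(z)\ge g(x,z)$ for all $x\in G$ and all $z$;

(ii) for each $G$, there is a set of actions of $p$-probability at least $q(G)/4$ such that the gain of any one of them determines $\hat g_G(z)$;

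(iii) $\sum_Gq(G)\hat g_G(z)\le\sum_ap(a)g(a,z)$ for all $z$.

*Proof.* **A heavy path.** Let $Q(v)$ be the $q$-mass of actions whose node has $v$ as a prefix. Start from the root $v_0$, and let $v_{i+1}$ be a child of $v_i$ with the largest $Q$. Write $Q_i=Q(v_i)$, and let $b_i$ be the total $Q$ of the other children of $v_i$. Set $Q_{J+1}=b_J=0$.

Let $h$ be the first index with $b_0+\dots+b_h\ge2Q_{h+1}$, and put

$$
b=b_0+\dots+b_{h-1},\qquad\rho=1-\frac b{4Q_h},\qquad m=b_h+Q_{h+1}.
$$

Minimality of $h$ gives $b<2Q_h$; for $h=0$ this reads $0<2$. Hence $\rho>\frac12$.

The children of $v_h$ have total mass $m$, and each has mass at most $Q_{h+1}$. So some threshold $\kappa$ splits them into two sides, $c\le\kappa$ and $c>\kappa$, each of mass at most $(m+Q_{h+1})/2$.

**The distribution.** Define $p$ as the sum of the following masses.

- The root action $(v_0,+1,B)$ receives $\frac54b$.
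- Each plain action $x$ at $v_0,\dots,v_{h-1}$ receives $q(x)$.
- Each plain action $x$ at $v_h$ receives $\rho q(x)$.
- For each plain action $x$ whose node begins with $v_hc$, its *proxy* $(v_h,\operatorname{sg}(c),\kappa)$ receives $\rho q(x)$.

The total is $\frac54b+(1-b-Q_h)+\rho Q_h=1$.

**The groups.** Call an outcome *deep* if $v_h\preceq\theta$ and $j>h$.

- Each plain action at $v_0,\dots,v_h$ is a singleton, and $\hat g_G$ is its own gain.
- The plain actions at nodes incomparable with $v_h$ form a group $G_0$ of mass $b$, with $\hat g_{G_0}=\mathbb I(v_h\not\preceq\theta)$.
- The remaining plain actions have nodes beginning with $v_hc$ for some $c$. Split them into four groups by the sign and the side of $c$. On a deep outcome, $\hat g_G$ indicates whether $\theta_{h+1}$ lies on the side of $G$. On other outcomes, $\hat g_G$ is the gain of the group's common proxy.

**Property (i).** This is immediate for singletons. It holds for $G_0$ because two incomparable nodes cannot both be prefixes of $\theta$.

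Now let $x$ lie below $v_hc$ and have nonzero gain. Then $v_h\preceq\theta$ and $\theta_{h+1}=c$. If $j>h$, then $\hat g_G=1$. If $j\le h$, the gain formula gives $x$ and its proxy the same gain.

**Property (ii).** A singleton is played with probability at least $q(G)/2$.

The same holds for the proxy of each of the four groups. A proxy's gain lies in $\{0.7,0.8\}$ exactly on deep outcomes, and it then reveals the side of $\theta_{h+1}$. So it determines $\hat g_G$.

Every action at $v_h$ determines $\hat g_{G_0}$, since its gain is zero exactly when $v_h\not\preceq\theta$. These actions have probability at least $\rho Q_h\ge b/4$.

**Property (iii).** Let $S$ be the right side minus the left side. The singletons above $v_h$ cancel. The root action always gains at least $0.8$, so its extra mass contributes at least $b$.

If $v_h\not\preceq\theta$, all terms at or below $v_h$ vanish, and $S\ge b-b=0$.

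Suppose instead that $v_h\preceq\theta$, so $\hat g_{G_0}=0$. Using $\rho$ in place of $1$ costs at most $(1-\rho)Q_h=b/4$. If the outcome is not deep, the remaining terms cancel and $S\ge\frac34b$. If it is deep, every proxy gains at least $0.7$, while the four groups contribute at most $(m+Q_{h+1})/2$ to the left side. Therefore

$$
S\ge0.75b+0.7m-\frac{m+Q_{h+1}}2=0.75b+0.2b_h-0.3Q_{h+1}\ge0,
$$

because $b+b_h\ge2Q_{h+1}$. ∎

Write $\hat g_G(\mu)=\mathbb E_{z\sim\mu}\hat g_G(z)$. Property (ii) and Fact A.1 imply, for $q(G)>0$,

$$
|\hat g_G(\mu)-\hat g_G(\nu)|\le2\sqrt{H_p(\mu,\nu)/q(G)}.\tag{3}
$$

### C.4 Proof of Theorem 4.4(c)

By Fact A.2 and the minimax theorem, it suffices to prove Bayesian regret $O(\sqrt{Jn\ln T})$ without delay, for every horizon $n\le T$ and every prior. Take $a^*$ plain. In each round, apply Lemma C.1 to the current posterior $q$ of $a^*$, and play $p$.

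Condition on the past. Let $\nu$ be the law of the current outcome, $\mu^G$ its law given $a^*\in G$, and $q^+$ the next posterior. By (i) and (iii), the conditional regret of the round is at most $\sum_G\Delta_G$, where

$$
\Delta_G=q(G)\big(\hat g_G(\mu^G)-\hat g_G(\nu)\big).
$$

By (3) and Bayes' rule,

$$
\Delta_G\le2\sqrt{V_G},\qquad V_G:=q(G)H_p(\mu^G,\nu)=\mathbb E\Big(\sqrt{q^+(G)}-\sqrt{q(G)}\Big)^2.
$$

Let $\delta=T^{-2}$. We treat three kinds of parts separately.

**The five groups.** Fact A.1 gives $\sum_GV_G\le\mathbb E\,\mathrm{KL}(q^+\|q)$. Over all rounds, these divergences have expected sum at most $\ln N$. By Cauchy–Schwarz, the five groups contribute at most $2\sqrt{5n\ln N}=O(\sqrt{Jn\ln T})$.

**Singletons with $q(G)<\delta$.** Here $\Delta_G\le\delta$. Their total contribution is at most $(2J+2)n\delta\le4$.

**Singletons with $q(G)\ge\delta$.** Charging these to entropy would lose a factor $\sqrt J$, so we use a potential with a smaller range. Let $\psi(u)=(u+\delta)\ln(1+u/\delta)$. It is convex and nonnegative, with $\psi(0)=0$. Hence, for every distribution $q$,

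$$
0\le\sum_x\psi(q(x))\le\psi(1)=O(\ln T).
$$

For $u\ge\delta$ and $w\ge0$, put $U=u+\delta$ and $W=w+\delta$. Then

$$
\psi(w)-\psi(u)-\psi'(u)(w-u)=W\ln\frac WU-W+U\ge\big(\sqrt W-\sqrt U\big)^2\ge\frac19\big(\sqrt w-\sqrt u\big)^2.
$$

The last step uses $\sqrt W+\sqrt U\le3(\sqrt w+\sqrt u)$.

Posteriors form a martingale, so each such singleton satisfies

$$
V_G\le9\,\mathbb E\big[\psi(q^+(G))-\psi(q(G))\big].
$$

Every other coordinate has a nonnegative expected increment of $\psi$, by Jensen's inequality. The expected sum of these $V_G$ over all rounds is therefore at most $9\psi(1)$. By Cauchy–Schwarz, these singletons contribute at most $6\sqrt{(2J+2)n\,\psi(1)}=O(\sqrt{Jn\ln T})$.

Adding the three contributions proves (c). ∎

### C.5 Proof of Theorem 4.4(d)

Making a comparator plain can only increase $\phi$. By Lemma 3.3, it suffices to consider $q$ supported on plain actions. Take $p$ from Lemma C.1, and let $g_\nu(p)$ be its mean gain under $\nu$.

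Gains are observed, so $|g_\mu(p)-g_\nu(p)|\le\sqrt{H_p(\mu,\nu)}$. For $x\in G$ with $q(G)>0$, property (i) and (3) give

$$
r_{p,\mu}(x)\le\hat g_G(\nu)-g_\nu(p)+3\sqrt{H_p(\mu,\nu)/q(G)}.
$$

Thus $\phi_{p,\nu}(x)\le\hat g_G(\nu)-g_\nu(p)+9/(4\gamma q(G))$. Averaging over $x\sim q$ and using (iii) yields

$$
\mathsf{dec}_\gamma\le\frac{9(2J+7)}{4\gamma}.\qquad∎
$$
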